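\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.6cm, right=2.6cm, top=2.5cm, bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cU}{\mathcal{U}}
\newcommand*{\R}{\mathbb{R}}
\renewcommand*{\P}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\title{Minimal ruin probability for two correlated Brownian motions:\\ an elementary proof that push-bottom is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two insurance companies have endowments that follow correlated Brownian motions with drift and with equal diffusion coefficients. They may transfer money to each other, subject to a common lower bound on their drift rates. Grandits and Klein showed that the probability that both survive is largest if the poorer company always receives the maximal drift. We give a short, self-contained proof which covers every correlation coefficient $\rho\in[-1,1]$ and uses no stochastic calculus. It consists in exchanging the two Brownian motions on some intervals of a fixed time grid. For $\rho=1$ the drift has to be shared equally while the endowments coincide.
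\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{l@{ : }p{8.5cm}}
{\itshape 2020 MSC} & Primary 93E20, Secondary 60J65, 91B70.\\
{\itshape Keywords} & Ruin probabilities, Push-bottom strategy, Coupling, Correlated Brownian motions.
\end{tabular}
\end{center}

\section*{Introduction}

We study two insurance companies which divide a fixed total drift between them, in such a way that neither drift rate falls below a common bound. Their endowments are driven by two standard Brownian motions with correlation $\rho$, and they want both endowments to stay positive forever. The main theorem of Grandits and Klein \cite[Theorem~2.2]{GK} says that they should follow the push-bottom strategy, which gives as much drift as possible to whichever company is poorer at the moment. Our purpose is to prove this theorem by elementary means.

The idea is to run the push-bottom strategy next to an arbitrary competing strategy. We cut time into short intervals. At the start of each interval we pair poorer with poorer and richer with richer, and during the interval paired companies get the same noise. The total endowment is then the same in both systems, so only the gaps between the two companies have to be compared. On an interval where the push-bottom gap does not close, it cannot grow relative to the competitor's gap. On an interval where it closes, it is small throughout. Hence the discretization errors never add up, and the theorem follows by refining the grid.

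The problem goes back to McKean and Shepp \cite{MS}, who solved it for independent Brownian motions and nonnegative drift rates. Grandits \cite{G} treated a positive lower bound for the drift rates, and Ankirchner, Hesse and Klein \cite{AHK} let the companies control the diffusion rates as well, in both cases under independence. For correlated Brownian motions, Grandits and Klein \cite{GK} pass to the sum and the difference of the endowments. They write the control as a functional of two independent Brownian motions, freeze the path of one of them, and adapt Theorem~2.1 of Ikeda and Watanabe \cite{IW}. That theorem contains the actual comparison of strategies, and it rests in turn on It\^o calculus and a comparison theorem for stochastic differential equations. In addition, \cite{GK} quotes a strong existence theorem of Veretennikov and a result of Bene\v{s} on the time spent at zero, and omits the details for $|\rho|=1$.

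The proof below needs neither these results nor the conditioning, and its comparison step is the same for all $\rho$. We keep the sum and difference coordinates of \cite{GK}. The idea of ordering two absolute values by changing the sign of the noise is that of \cite{IW}. Couplings in which such a sign is piecewise constant appear, for instance, in Kendall \cite{K}. Pairing two systems by rank and arguing by forward induction is a familiar way to show that it is optimal to join the shortest queue; see \cite{Wi} for that result and \cite{Wa} for the method. What we add is the observation that on a deterministic grid the comparison reduces to the two cases described above. We are not aware of an earlier proof along these lines. The explicit value functions which \cite{GK} computes for $\rho=1$ are not rederived here.

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:construction} we check that the push-bottom rule defines an admissible control. Section~\ref{sec:optimal} contains the comparison and ends with the theorem.

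\section{Model}\label{sec:model}

Let $(W,\widehat W)$ be a two-dimensional Brownian motion with continuous paths, whose components are standard and have correlation $\rho\in[-1,1]$. Let $(\cF_t)_{t\ge0}$ be the filtration it generates. Since the covariance matrix is unchanged when the components are exchanged, $(\widehat W,W)$ has the same law as $(W,\widehat W)$.

Fix initial endowments $x,y>0$, cash rates $\mu_1,\mu_2>0$ and a constant $\delta>-\min\{\mu_1,\mu_2\}$, and put $\bar\mu=\mu_1+\mu_2$. The set $\cU$ of admissible controls consists of the progressively measurable processes $u$ with values in $[-\delta,\bar\mu+\delta]$. Under $u\in\cU$ the second company pays the first at rate $c_s=u_s-\mu_1$, and the endowments are
\begin{align*}
X^u_t=x+W_t+\int_0^t u_s\,ds,\qquad
Y^u_t=y+\widehat W_t+\int_0^t(\bar\mu-u_s)\,ds.
\end{align*}
With the ruin time $\tau(u)=\inf\{t\ge0\colon \min\{X^u_t,Y^u_t\}\le0\}$, the problem is to find a control which attains
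\begin{align}\label{problem}
V(x,y)=\sup_{u\in\cU}\P[\tau(u)=\infty].
\end{align}

Set $N=\widehat W-W$ and $k=\bar\mu+2\delta>0$. The sum and the difference of the endowments are
\begin{align}
S_t&=X^u_t+Y^u_t=x+y+\bar\mu t+W_t+\widehat W_t,\notag\\
D^u_t&=Y^u_t-X^u_t=y-x+N_t+\int_0^t(\bar\mu-2u_s)\,ds,\qquad\text{where } |\bar\mu-2u_s|\le k.\label{D}
\end{align}
The sum is not affected by the control, and $2\min\{X^u,Y^u\}=S-|D^u|$. Thus, for $T>0$,
\begin{align}\label{survival}
\{\tau(u)>T\}=\big\{|D^u_t|<S_t\text{ for all }t\in[0,T]\big\}.
\end{align}

\section{Constructing the Push-Bottom Strategy}\label{sec:construction}

Under the push-bottom strategy the difference should solve
\begin{align}\label{SDE}
Z_t=y-x+N_t-k\int_0^t\sign(Z_s)\,ds,\qquad t\ge0,
\end{align}
where $\sign(0)=0$. There is at most one solution: as $\sign$ is nondecreasing, the difference $\Delta$ of two solutions is absolutely continuous with $\Delta\Delta'\le0$ almost everywhere. Existence is well known, too. To keep the paper self-contained we obtain it path by path, by the usual Lipschitz approximation of a monotone drift.

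Let $\varphi_n(a)=\max\{-1,\min\{1,na\}\}$. For a continuous function $w\colon[0,\infty)\to\R$ with $w_0=0$, Picard iteration yields a solution of
\begin{align*}
z^n_t=y-x+w_t-k\int_0^t\varphi_n(z^n_s)\,ds.
\end{align*}
Whenever $z^n_t-z^m_t>\frac1n+\frac1m$, we have $\varphi_n(z^n_t)=1$ or $\varphi_m(z^m_t)=-1$, so that the derivative of $z^n-z^m$ at $t$ is nonpositive. Hence $z^n-z^m\le\frac1n+\frac1m$ for all $m,n$, and $z^n$ converges uniformly to a continuous function $z=:F(w)$. Like the Picard iterates, $z_t$ is a measurable function of $(w_s)_{s\le t}$. Moreover, $|\varphi_n|\le1$, and $\varphi_n(z^n_s)\to\sign(z_s)$ if $z_s\ne0$. Passing to the limit gives, for $s\le t$,
\begin{align}
|z_t-z_s-(w_t-w_s)|&\le k(t-s),\label{lip}\\
z_t-z_s-(w_t-w_s)&=-\theta k(t-s)\quad\text{if $z$ has constant sign $\theta\in\{-1,1\}$ on $[s,t]$.}\label{slope}
\end{align}

We claim that the continuous adapted process $Z=F(N)$ solves \eqref{SDE}. If $\rho=1$, then $N=0$, and \eqref{slope} forces $Z_t=\sign(y-x)\max\{|y-x|-kt,0\}$, which is a solution. If $\rho<1$, let $0<h<t$. The increment $N_t-N_{t-h}$ is independent of $Z_{t-h}$ and normal with variance $2(1-\rho)h$. By \eqref{lip},
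\begin{align*}
\P[Z_t=0]\le\P\big[\,|Z_{t-h}+N_t-N_{t-h}|\le kh\,\big]\le\frac{2kh}{\sqrt{4\pi(1-\rho)h}}\longrightarrow0\qquad\text{as }h\downarrow0.
\end{align*}
By Fubini's theorem the zeros of $Z$ almost surely form a Lebesgue null set, and \eqref{SDE} follows by dominated convergence.

Consequently,
\begin{align*}
u^*=\tfrac12\big(\bar\mu+k\sign(Z)\big)
\end{align*}
belongs to $\cU$, and $D^{u^*}=Z$ almost surely. For $\rho<1$ this remains true if $u^*$ is given any other admissible value on $\{Z=0\}$.

\section{Optimality of the Push-Bottom Strategy}\label{sec:optimal}

Fix $u\in\cU$ and write $D=D^u$. Let $T>0$ and $n\in\mathbb N$, and put $h=T/n$, $t_j=jh$ and $I_j=[t_j,t_{j+1}]$ for $j\ge0$.

\subsection{Exchanging the Brownian Motions}

We build a new pair $(B,\widehat B)$, started at zero, one interval after the other, and we let $\widetilde Z=F(\widehat B-B)$ be the push-bottom difference which it drives. Once the pair is defined on $[0,t_j]$, the value $\widetilde Z_{t_j}$ is determined. On $I_j$ we then give $(B,\widehat B)$ the increments of
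\begin{align*}
(W,\widehat W)\quad\text{if }\widetilde Z_{t_j}D_{t_j}\ge0,
\qquad\qquad
(\widehat W,W)\quad\text{if }\widetilde Z_{t_j}D_{t_j}<0.
\end{align*}
Put $\varepsilon_j=1$ in the first case and $\varepsilon_j=-1$ in the second. On $I_j$ the increments of $\widehat B-B$ are those of $\varepsilon_jN$.

The sign $\varepsilon_j$ and the path of $(B,\widehat B)$ up to time $t_j$ are $\cF_{t_j}$-measurable. Both candidates for the increment process on $I_j$ are independent of $\cF_{t_j}$, and they have the same law. So the chosen one is also independent of $\cF_{t_j}$ and has this law. By induction, $(B,\widehat B)$ is distributed as $(W,\widehat W)$. Since $B+\widehat B=W+\widehat W$, it follows that
\begin{align}\label{law}
(S,\widetilde Z)\text{ has the same law as }(S,Z).
\end{align}

\subsection{Comparing the Gaps}

Let
\begin{align*}
\eta_h=kh+\max\big\{|N_t-N_s|\colon s,t\in[0,T],\ |t-s|\le h\big\}.
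\end{align*}
We show that on every path
\begin{align}\label{key}
|\widetilde Z_t|-|D_t|\le\eta_h\qquad\text{for all }t\in[0,T].
\end{align}
At $t=0$ the left-hand side vanishes. Suppose that the inequality holds at $t_j$, where $j<n$, and let $t\in I_j$.

\smallskip
\emph{Case 1: $\widetilde Z$ has a zero in $I_j$.} Then \eqref{lip}, applied between this zero and $t$, gives $|\widetilde Z_t|\le\eta_h$.

\smallskip
\emph{Case 2: $\widetilde Z$ has constant sign $\theta\in\{-1,1\}$ on $I_j$.} By the choice of $\varepsilon_j$ we have $\theta\varepsilon_jD_{t_j}=|D_{t_j}|$. Therefore \eqref{slope} and \eqref{D} give
\begin{align*}
|\widetilde Z_t|&=|\widetilde Z_{t_j}|+\theta\varepsilon_j(N_t-N_{t_j})-k(t-t_j),\\
|D_t|\ge\theta\varepsilon_jD_t&\ge|D_{t_j}|+\theta\varepsilon_j(N_t-N_{t_j})-k(t-t_j).
\end{align*}
Subtracting, we get $|\widetilde Z_t|-|D_t|\le|\widetilde Z_{t_j}|-|D_{t_j}|\le\eta_h$. This proves \eqref{key}.

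\smallskip
Now let $M=\min_{t\in[0,T]}(S_t-|D_t|)$. From \eqref{key}, \eqref{law} and \eqref{survival} we obtain
\begin{align*}
\P[M>\eta_h]\le\P\big[\,|\widetilde Z_t|<S_t\text{ for all }t\in[0,T]\,\big]=\P[\tau(u^*)>T].
\end{align*}
The variable $M$ does not depend on the grid, and $\eta_h\downarrow0$ as $n\to\infty$ because $N$ is uniformly continuous on $[0,T]$. Hence the left-hand side increases to $\P[M>0]=\P[\tau(u)>T]$. Letting $T\to\infty$ then yields $\P[\tau(u)=\infty]\le\P[\tau(u^*)=\infty]$.

Together with Section~\ref{sec:construction}, this establishes the theorem of Grandits and Klein in the following form.

\begin{theo}\label{main}
In the model of Section~\ref{sec:model}, for every $\rho\in[-1,1]$, the feedback rule
\begin{align*}
u^*_s=\begin{cases}
\bar\mu+\delta,\quad& X^{u^*}_s<Y^{u^*}_s,\\
\bar\mu/2,& X^{u^*}_s=Y^{u^*}_s,\\
-\delta,& X^{u^*}_s>Y^{u^*}_s,
\end{cases}
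\end{align*}
defines an admissible control, with almost surely unique endowment processes, and
\begin{align*}
\P[\tau(u)>T]\le\P[\tau(u^*)>T]\qquad\text{for all $u\in\cU$ and $T>0$.}
\end{align*}
In particular, $u^*$ attains the supremum in \eqref{problem}, that is, transfers at the rate $c^*_s=u^*_s-\mu_1$ minimize the ruin probability. For $\rho<1$ the same statements hold with $\bar\mu+\delta$ in place of $\bar\mu/2$ on $\{X^{u^*}_s=Y^{u^*}_s\}$.
\end{theo}

\begin{remark}
Theorem~2.2 of \cite{GK} is worded with the value $\bar\mu+\delta$ at ties for all $\rho$. For $\rho<1$ this is the last assertion of Theorem~\ref{main}. For $\rho=1$ the value has to be read as $\bar\mu/2$. Indeed, the difference then carries no noise and its absolute value decreases at rate $k$ whenever it is positive. It therefore vanishes from time $|y-x|/k$ on, and \eqref{D} forces $u^*_s=\bar\mu/2$ for almost all later $s$. This is also the control with which the value function is computed in \cite[Section~3.1]{GK}.
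\end{remark}

\begin{remark}
It is the grid that makes stochastic calculus unnecessary. If the sign of the noise is updated continuously, the new noise is a stochastic integral, whose law is identified by L\'evy's characterization. The zeros of the gap then call either for a comparison theorem with a non-Lipschitz diffusion coefficient, as in \cite{IW}, or for Tanaka's formula, local time and Skorokhod reflection; see \cite{GS,IK} for the relation between $|Z|$ and reflected Brownian motion. Above, the law is identified by the independence of increments, and the zeros are handled by the single line of Case~1.
\end{remark}

\end{document}
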